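# Variational Approximation Error after $t$ Gibbs Sweeps in Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian non-negative matrix factorization (NMF) is computed by variational Bayes (VB) or by Gibbs sampling. We determine how much Gibbs sampling is needed to do better than VB. We treat Poisson–gamma NMF, and every multilinear Poisson–gamma model, with fixed size, fixed hyperparameters and arbitrary count data. Let $d$ be the number of parameters and $\nu$ be essentially the sample size plus the total count. We allow starting points whose posterior density is at least a fixed negative power of $\nu$.

We prove that the least Kullback–Leibler divergence from the posterior reached in $t$ sweeps equals minus the logarithm of the largest posterior mass of an explicit box. The error is $O(\log\log\nu)$, uniformly in $t$ and in the data. To this accuracy, VB equals the best single sweep, and $t$ sweeps recover at most $(d/2)\log t$ of its error. Moreover, $\nu$ sweeps from the best start, or from a typical point of the posterior, remove the error, whatever the singularities are. For strictly positive true factors of full rank and sufficiently large prior shapes, we compute the whole curve from the variational learning coefficient to the real log canonical threshold. The main tool is a cell decomposition of the posterior obtained from o-minimal geometry.

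## 1. Introduction

### 1.1. Algorithms for Non-negative Matrix Factorization

Non-negative matrix factorization (NMF) [1] writes the mean of a data matrix as a product $UV$ of non-negative matrices. For Poisson data and gamma priors, Cemgil [2] derived a Gibbs sampler and a variational Bayesian algorithm (VB). Both introduce the same hidden counts, and one iteration of each has the same order of cost.

VB has an approximation error that further iterations cannot remove. The Gibbs sampler is exact in the limit, but it is stopped after finitely many sweeps. A choice between the two therefore requires the error of the sampler as a function of its running time, measured on the same scale as the error of VB.

### 1.2. Learning Theory of Bayesian and Variational Inference

NMF is a singular model. For $n$ independent observations, its free energy is $F_n=nS_n+\lambda\log n+O_p(\log\log n)$, where $S_n$ is the empirical entropy and $\lambda$ is the real log canonical threshold (RLCT) [3]. Aoyagi and Watanabe [4] found $\lambda$ for unconstrained matrix factorization, and Kohjima and Watanabe [5] studied the variational free energy $\overline F_n$ of NMF.

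Hayashi [6] studied the variational approximation error $\overline F_n-F_n$ by bounding $\lambda$ from above, and raised the comparison of VB with Gibbs sampling. The bound on $\lambda$ was improved in [7]. Other evaluations of variational free energies include [8, 9]. In these works, Bayesian inference means the exact posterior, and its cost does not appear.

For Gaussian targets, the rate of the Gibbs sampler is known to be tied to the EM algorithm [10] and to the accuracy of variational inference [11]. Mixing theory for large samples mostly assumes asymptotic normality [12] or treats particular mixture and topic models [13, 14]. Refining a variational approximation by Markov chain steps was proposed in [15, 16]. To our knowledge, the gain from such steps has not been determined for singular posteriors in general.

The obstacle is that a singular posterior may have thin necks, horns and several modes. General results on local mixing [17, 18, 19] take a local functional inequality or a higher spectral gap as an input. We show that the posteriors considered here always split into polylogarithmically many pieces, within each region of a given width, that satisfy such an inequality. This yields matching upper and lower bounds without identifying the singularities.

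### 1.3. Rest of the Paper

Section 2 defines the models and the two algorithms. Section 3 states the Main Theorems and the lemmas, and outlines the proofs. Section 4 discusses applications and limitations, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Inference Frameworks

### 2.1. Framework of Bayesian Inference

Let $w\in(0,\infty)^d$ be the parameter. A *multilinear Poisson–gamma model* has finitely many entries $i$. Each entry has a finite non-empty family $\mathcal T_i$ of non-empty subsets of $\{1,\dots,d\}$, called terms. An observation is an array of independent Poisson variables with means
$$W_i(w)=\sum_{m\in\mathcal T_i}w^m,\qquad w^m=\prod_{a\in m}w_a .$$
Under the prior, the $w_a$ are independent gamma variables with shapes $\phi_a>0$ and rates $\theta_a>0$. We regard the $\mathcal T_i$ as disjoint families.

NMF with $U$ of size $M\times H$ and $V$ of size $H\times N$ is the case in which the terms of entry $(i,j)$ are $u_{ik}v_{kj}$, $1\le k\le H$. Then $d=H(M+N)$. Non-negative CP and Tucker factorizations, and factorizations with missing entries, are also included.

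Suppose that $n\ge1$ arrays are observed, and let $x_i$ be the sum of their $i$th entries. Put
$$\nu=16+n+\sum_i x_i,\qquad \ell=\log\nu .$$
The number 16 only ensures $\log\ell\ge1$. No true distribution is assumed except in Theorem 3.4.

We use the coordinates $y_a=\log w_a$. The posterior density is $\psi(y)\propto e^{A(y)-\Lambda(y)}$, where
$$A(y)=\sum_a\phi_ay_a+\sum_i x_i\log W_i,\qquad \Lambda(y)=\sum_a\theta_aw_a+n\sum_m w^m .$$
The function $A$ is convex. We also write $\psi(B)$ for the posterior mass of a set $B$, and $\psi_B$ for the posterior conditioned on $B$. The free energy $F_n$ is minus the log marginal likelihood. Define
$$s_a(y)=\partial_a\Lambda=\theta_aw_a+n\sum_{m\ni a}w^m,\qquad h_a(y)=\sqrt{1+s_a(y)} .$$
Then $s_a=b_aw_a$, where $b_a$ does not depend on $y_a$.

### 2.2. Variational Bayesian Algorithm

Split each $x_i$ into hidden counts $\chi_m$, $m\in\mathcal T_i$, and put $\alpha_a=\phi_a+\sum_{m\ni a}\chi_m$. The joint posterior is
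$$\psi(\chi,y)\propto\Big(\prod_m\chi_m!\Big)^{-1}\exp\Big(\sum_a\alpha_ay_a-\Lambda(y)\Big).\tag{1}$$
Given $y$, the hidden counts are multinomial, so $\alpha_a-\phi_a$ is a sum of independent Bernoulli variables. Hence
$$\mu_a(y):=\mathbb E[\alpha_a\mid y]=\partial_aA(y),\qquad \mathrm{Var}(\alpha_a\mid y)\le\mu_a(y).$$

The variational free energy $\overline F_n$ is defined by
$$\overline F_n-F_n=\inf_q\mathrm{KL}(q\,\|\,\psi),\qquad q=q(\chi)\prod_a q_a(y_a).$$
For NMF this is the objective of [2], because the optimal $q(U)$ and $q(V)$ factorize over entries.

### 2.3. Gibbs Sampling Algorithm

One *sweep* from $y$ first draws $\chi$ from $\psi(\chi\mid y)$. Then, for $a=1,\dots,d$ in turn, it redraws $y_a$ from its conditional distribution under (1). This amounts to choosing $y_a$ so that $s_a$ has the gamma distribution with shape $\alpha_a$ and rate 1. For NMF, with the entries of $U$ listed first, this is the sampler of [2]. One sweep changes $y_a$ by about $1/h_a$.

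Let $P(y,z)$ be the transition density of a sweep, and put
$$K_t(y)=\mathrm{KL}\big(P^t(y,\cdot)\,\|\,\psi\big).$$
This is non-increasing in $t$.

**Definition 2.1.** For $L>0$, the set of *admissible starting points* is $\Theta_L=\{y:\psi(y)\ge\nu^{-L}\}$. The *free energy after $t$ sweeps* is
$$\overline F_n^{(t)}=F_n+\inf_{y\in\Theta_L}K_t(y).$$

Thus $\overline F_n^{(t)}$ is the variational free energy of the family $\{P^t(y,\cdot):y\in\Theta_L\}$. We will see that, for large $L$, the set $\Theta_L$ carries all but $\nu^{-L/2}$ of the posterior mass and contains the mean of $y$ under any VB optimum.

## 3. Main Theorems and Proof

Throughout, $t\ge1$ is an integer and $L\ge L_0$ is fixed. The number $L_0$ depends only on the model, which includes the hyperparameters. Positive constants $C,c$ depend only on the model and $L$. They do not depend on $n$, $t$ or the data.

### 3.1. Main Theorems

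**Definition 3.1.** Put
$$B_t(y)=\Big\{z:\ |z_a-y_a|\le\min\{1,\sqrt t/h_a(y)\}\text{ for all }a\Big\},\qquad \mathcal M_t=\sup_y\psi(B_t(y)).$$

The quantity $\mathcal M_t$ depends on the posterior alone. The first theorem says that it determines the accuracy of the sampler at every time.

**Theorem 3.1.** *For every multilinear Poisson–gamma model, all data and all $t\ge1$,*
$$\big|\overline F_n^{(t)}-F_n+\log\mathcal M_t\big|\le C\log\log\nu,\tag{2}$$
$$\int_{\Theta_L}\big|K_t(y)+\log\psi(B_t(y))\big|\,\psi(y)\,dy\le C\log\log\nu.\tag{3}$$

The second theorem places VB at $t=1$.

**Theorem 3.2.** *For all data, $|\overline F_n-F_n+\log\mathcal M_1|\le C$.*

Together they compare the two algorithms.

**Theorem 3.3.** *The following hold for all data and all $t\ge1$.*

1. *VB has the accuracy of the best single sweep: $|\overline F_n^{(1)}-\overline F_n|\le C\log\log\nu$.*
2. *Further sweeps improve on VB at most logarithmically:*
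$$\overline F_n^{(t)}\ge\overline F_n-\frac d2\log t-C\log\log\nu .$$
3. *Both $\overline F_n^{(t)}-F_n$ and $\int_{\Theta_L}K_t\,d\psi$ are at most*
$$\frac d2\log(1+\nu/t)+C\log\log\nu .$$
*In particular, $\nu$ sweeps reduce them to $O(\log\log\nu)$.*
4. *If a mixture of $k$ distributions $P^t(y_j,\cdot)$, with $y_j\in\Theta_L$, is within $1/2$ of $\psi$ in total variation, then*
$$k\,t^{d/2}\ge c\,(\log\nu)^{-3d}\exp(\overline F_n-F_n).$$
5. *For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending also on the model, with the following property. Let $t\ge\nu$ and $k\ge(\log\nu)^{C_\varepsilon}$, and let $y_1,\dots,y_k$ be independent draws from $\psi$. Then the expected total variation distance between $k^{-1}\sum_jP^t(y_j,\cdot)$ and $\psi$ is at most $\varepsilon$.*

For NMF with a true distribution, we can evaluate (2). Write $\log^+x=\max\{\log x,0\}$.

**Theorem 3.4.** *Consider NMF with shapes $\phi_U$ for the entries of $U$ and $\phi_V$ for those of $V$. Let the observations be independent Poisson matrices with mean $W_0=U_0V_0$. Assume that $U_0$ and $V_0$ are strictly positive with inner dimension $H_0$, that $\operatorname{rank}W_0=H_0\le H$, and that*
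$$\phi_U,\phi_V\ge1,\qquad \min\{M\phi_U,N\phi_V\}\ge(M+N)/2 .$$
*Put $d_0=H_0(M+N-H_0)$ and*
$$\lambda_0=\frac12\min_{0\le k\le\min\{M,H\}-H_0}\big\{(M-H_0-k)(H-H_0-k)+k(N-H_0)\big\},$$
*where $k$ is an integer. Then, as $n\to\infty$, uniformly in $1\le t\le n$,*
$$\overline F_n^{(t)}=nS_n+\frac d2\log n-\frac{d-d_0}{2}\log t+\lambda_0\log^+\frac{t^2}{n}+O_p(\log\log n),$$
*and $F_n=nS_n+(d_0/2+\lambda_0)\log n+O_p(\log\log n)$.*

The case $k=0$ and the largest $k$ give $4\lambda_0\le(H-H_0)(M+N-2H_0)<d-d_0$. For $\sqrt n\le t\le n$, the remaining error is therefore a positive multiple of $\log(n/t)$, up to $O_p(\log\log n)$. Hence the time $\nu$ in Theorem 3.3(3) is optimal up to logarithmic factors. Since $(d-d_0)/d\to1$ as $H\to\infty$, the constant $1/2$ per parameter in Theorem 3.3(2) cannot be lowered.

### 3.2. Lemmas and Sketches of Proofs for Main Theorems

Let $\rho$ be the distance on $\mathbb R^d$ defined by the line element $\sum_ah_a(y)|dy_a|$. It measures lengths in units of one Gibbs step.

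We define a partition $\mathcal G_t$ of $\mathbb R^d$ into rectangles. Cut $\mathbb R^d$ into unit cubes. Then cut side $a$ of each cube into $\lceil\sup h_a/\sqrt t\,\rceil$ equal parts, where the supremum is over that cube.

The following lemmas are proved in Appendix A.

**Lemma 3.1.** *We have $\psi(\Theta_L^c)\le\nu^{-L/2}$. On $\Theta_L$,*
$$|\mu_a-s_a|\le C\ell h_a,\qquad h_a^2\le C\nu,\qquad |y_a|+|\log s_a|\le C\ell .$$

**Lemma 3.2.**

1. *If $y\in Q\in\mathcal G_t$, then $Q\subset B_t(y)$. Each $B_t(y)$ has $\rho$-diameter at most $C\sqrt t$. It meets at most $C$ rectangles of $\mathcal G_t$ and at most $Ct^{d/2}$ rectangles of $\mathcal G_1$.*
2. *The set $\Theta_L$ meets at most $C\ell^d(1+\nu/t)^{d/2}$ rectangles of $\mathcal G_t$.*
3. *For $r\ge1$ and $y\in\mathbb R^d$, the set $\{z\in\Theta_L:\rho(y,z)\le r\sqrt t\}$ meets at most $C(r\ell)^d$ rectangles of $\mathcal G_t$.*

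**Lemma 3.3.** *There is a constant $\kappa\ge L$ such that, for $y\in\Theta_L$ and all $t$ and $e\in\{1,\dots,d\}$,*
$$P^t(y,\cdot)\le\nu^\kappa\psi,\qquad \int\rho(y,z)P(y,z)\,dz\le C\ell,\qquad \int|\partial_{y_e}P(y,z)|\,dz\le C\ell\,h_e(y).$$

Put $L'=2\kappa+4$.

**Lemma 3.4.** *There is a constant $C_1$ such that, for $y\in\Theta_L$, the set*
$$E_t(y)=\{z\in\Theta_{L'}:\rho(y,z)\le C_1\ell^2\sqrt t\}$$
*satisfies $P^{t'}(y,E_t(y))\ge1-1/\ell$ for all $0\le t'\le t$.*

**Lemma 3.5.** *For each $t$ there are disjoint open sets $\Omega\subset\Theta_{L'}$, called cells, with the following properties.*

1. *Each cell lies in a rectangle of $\mathcal G_t$, and each rectangle contains at most $C\ell^{4d}$ cells.*
2. *The complement $\mathcal R$ of the union of the cells has $\psi(\mathcal R)\le C\nu^{-L'/2}$.*
3. *Each cell $\Omega$ is the image of $(0,1)^d$ under a $C^1$ diffeomorphism $\Phi$. The pull-back of $\psi_\Omega$ has density between $c$ and $C$. The image under $\Phi$ of a segment of Euclidean length $r$ has $\rho$-length at most $Cr\sqrt t/\ell^3$.*

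Define $J=\min\{-\log\psi(\Omega),\kappa\ell\}$ on each cell $\Omega$, and $J=\kappa\ell$ on $\mathcal R$.

**Lemma 3.6.** *There is a convex combination $\bar P$ of $P^0,\dots,P^{t-1}$ such that*
$$K_t(y)\le C+\int J(z)\,\bar P(y,dz)\qquad\text{for all }y\in\Theta_L .$$

*Sketch of Proof of Theorem 3.1.* Systematic motion of the chain must be paid for by a decrease of the divergence, and only $O(\ell)$ is available. Thus the chain stays in $E_t(y)$, which is covered by polylogarithmically many boxes. This gives the lower bounds.

For the upper bounds, the divergence decreases by only $O(\ell/t)$ in a typical sweep. A Poincaré inequality on each cell then forces the law of the chain to be almost proportional to $\psi$ on that cell. A box contains only polylogarithmically many cells, so little is lost by replacing cells with boxes. The details are in Appendix B.

*Sketch of Proofs of Theorems 3.2–3.4.* The VB objective reduces, up to a constant, to minimizing $-\log(\psi/\prod_ah_a)$. Theorem 3.3 follows by counting rectangles. For Theorem 3.4, we estimate the mass of a box in the block coordinates of [4]. The details are in Appendix C.

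## 4. Discussion

### 4.1. Application to the Choice of Algorithm

Theorem 3.3(4) turns any lower bound on the variational approximation error into a lower bound on sampling time. Suppose that $\nu=O(n)$ and $\overline F_n-F_n\ge\underline\lambda\log n-O(1)$. Then a single chain needs at least $c\,n^{2\underline\lambda/d}/(\log n)^6$ sweeps to come within $1/2$ of the posterior in total variation. This holds from every admissible start, including the VB solution. Thus, whenever VB is inaccurate at order $\log n$, Gibbs sampling is polynomially slow.

In the other direction, Theorem 3.3(3) and (5) show that singularities can do only limited harm. After $\nu$ sweeps, a typical chain remembers only $O(\log\log\nu)$ nats about its starting point.

### 4.2. Learning Coefficient at a Given Running Time

Under the assumptions of Theorem 3.4, the coefficient of $\log n$ after $t=\lceil n^\tau\rceil$ sweeps is
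$$\lambda(\tau)=\frac d2-\frac{d-d_0}{2}\,\tau+\lambda_0\max\{2\tau-1,0\},\qquad 0\le\tau\le1 .$$
The value $\lambda(0)=d/2$ agrees with [5] in this range of hyperparameters. The value $\lambda(1)$ is the RLCT, and it coincides with the unconstrained value of [4].

If $\lambda_0>0$, the slope changes at $t=\sqrt n$. At that time the box reaches width $n^{-1/4}$, and the likelihood starts to constrain the product of the redundant factors.

For example, the experiments of [6] use $M=N=4$, $H=2$ and $H_0=1$. For $\phi_U,\phi_V\ge1$, we obtain $\lambda(\tau)=8-9\tau/2$ when $\tau\le1/2$, and $\lambda(\tau)=13/2-3\tau/2$ when $\tau\ge1/2$.

### 4.3. Scope of the Results

The size of the model is fixed, and the constant supplied by o-minimality is not explicit.

The upper bounds concern the best admissible start and starts drawn from the posterior. They give no method for finding such a start, and they do not bound the burn-in from an arbitrary point. They also do not assert that a single chain mixes globally. For example, a chain confined to one of $H!$ equivalent modes pays only $\log H!$, which is within our error term.

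## 5. Conclusion

For multilinear Poisson–gamma models of fixed size, we determined the divergence reached by $t$ Gibbs sweeps from the best admissible start and from a typical start. The formula holds for arbitrary data, with error $O(\log\log\nu)$. It places VB at $t=1$ and the Bayesian free energy at $t=\nu$. Explicit dependence on the dimension, and the corresponding formula for a chain started at the VB solution, are not settled here.

## Appendix A. Proofs of the Lemmas

We first collect three elementary facts.

**The metric.** We have $0\le\partial_es_a\le\min\{s_a,s_e\}$ for all indices $a,e$. Hence $\partial_eh_a\le h_e/2$, and
$$|h_a(y)-h_a(z)|\le\tfrac12\rho(y,z),\qquad |\log s_a(y)-\log s_a(z)|\le\|y-z\|_1\le\rho(y,z).\tag{4}$$
In particular, $h_a$ varies by a bounded factor on sets of bounded Euclidean diameter. Along the $a$th coordinate line, $h_a\,dy_a=\sqrt{1+s_a}\,ds_a/s_a$. So if $y$ and $z$ differ only in coordinate $a$, then
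$$\rho(y,z)\le D(s_a(y),s_a(z)),\qquad D(\xi,\xi'):=|\log(\xi/\xi')|+2|\sqrt\xi-\sqrt{\xi'}|.\tag{5}$$

**Gamma tails.** Let $\xi$ be gamma with rate 1 and shape $\alpha\ge\min_a\phi_a$. The Chernoff exponent of either tail at $x$ is $x-\alpha-\alpha\log(x/\alpha)$. This is at least $(\sqrt x-\sqrt\alpha)^2$, and at least $\alpha(|\log(x/\alpha)|-1)$. Therefore, uniformly in $\alpha$,
$$\mathbb E\,e^{cD(\xi,\alpha)}\le C.\tag{6}$$

**Density bounds.** By Stirling's inequality, the density of $\log\xi$ is at most $\sqrt{\alpha/2\pi}$. Since $\alpha_a\le C\nu$, we get $P\le C\nu^{d/2}$. The same bound holds for the kernel $P^*$ that draws $\chi$ and then updates the coordinates in reverse order. Each elementary update is reversible for (1), so
$$\psi(y)P(y,z)=\psi(z)P^*(z,y),\qquad \psi(z)=\int\psi(y)P(y,z)\,dy\le C\nu^{d/2}.\tag{7}$$

### Proof of Lemma 3.1

Put $G=1+\log\sup\psi-\log\psi(y)\ge1$. By the convexity of $A$, adding $\delta$ to $y_a$ changes $\log\psi$ by at least
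$$\delta(\mu_a-s_a)-s_a(e^\delta-1-\delta).$$
Taking $\delta=\pm1/h_a$ gives $|\mu_a-s_a|\le Gh_a$. Since $\mu_a\le C\nu$, it follows that $s_a\le C(\nu+G^2)$. Hence $y_a\le\log(s_a/\theta_a)\le C(\ell+G)$.

If $s_a<\phi_a/2$, increase $y_a$ until $s_a=\phi_a/2$. Along the way, $\partial_a\log\psi=\mu_a-s_a\ge\phi_a/2$. Thus $\log s_a\ge-CG$ in all cases. The upper bounds on the coordinates give $\log b_a\le C(\ell+G)$. Using $y_a=\log s_a-\log b_a$, we obtain
$$|y_a|+|\log s_a|\le C(\ell+G),$$
with a constant independent of $L$.

On $\Theta_L$, we have $G\le C\ell$ by (7), and the pointwise claims follow. Finally, sum over the sets where $e^{-k-1}\le\nu^L\psi<e^{-k}$, $k\ge0$. This gives $\psi(\Theta_L^c)\le C_0(1+L)^d\ell^d\nu^{-L}$, with $C_0$ independent of $L$. The right side is at most $\nu^{-L/2}$ when $L\ge L_0$. ∎

### Proof of Lemma 3.2

Side $a$ of a rectangle $Q\in\mathcal G_t$ is at most $\min\{1,\sqrt t/h_a(y)\}$ for $y\in Q$. By (4), it is comparable to this number for every $y$ at bounded Euclidean distance from $Q$. This proves (1).

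By Lemma 3.1, $\Theta_L$ meets at most $C\ell^d$ unit cubes, and $h_a^2\le C\nu$ on each of them. This proves (2).

For (3), fix one of these cubes and a point $z$ of the set in that cube. If $h_a(z)\le4r\sqrt t$, side $a$ of the cube has at most $Cr$ parts. Suppose instead that $h_a(z)>4r\sqrt t$. Any other point $z'$ of the set is joined to $z$ by a path of length at most $3r\sqrt t$. By (4), $h_a\ge h_a(z)/2$ on this path. Hence $|z_a'-z_a|\le6r\sqrt t/h_a(z)$, and again at most $Cr$ parts are met. Each cube therefore contributes at most $Cr^d$ rectangles. ∎

### Proof of Lemma 3.3

By (7), $P(y,z)/\psi(z)\le C\nu^{d/2+L}$. Since $\psi$ is stationary, the same bound holds for $P^t$. This gives $\kappa$.

Let $z$ be the result of one sweep, and let $y^{(a)}=(z_1,\dots,z_a,y_{a+1},\dots,y_d)$. Put $R_a=\rho(y,y^{(a)})$. Step $a$ changes $s_a$ from $s'=s_a(y^{(a-1)})$ to a gamma variable $\xi_a$ of shape $\alpha_a$. By (5), its length is at most $D(\xi_a,\alpha_a)+D(\alpha_a,s')$.

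By (4) and Lemma 3.1,
$$|\log\alpha_a|+|\log s'|\le C\ell+R_{a-1},\qquad |\sqrt{s'}-h_a(y)|\le1+R_{a-1}/2 .$$
Also, $\mathrm{Var}(\alpha_a\mid y)\le\mu_a\le C\ell h_a^2$ and $|\mu_a-h_a^2|\le C\ell h_a$. Therefore
$$\mathbb E\big(\sqrt{\alpha_a}-h_a(y)\big)^2\le\frac{\mathbb E(\alpha_a-h_a(y)^2)^2}{h_a(y)^2}\le C\ell^2 .$$
Together with (6), these bounds give $\|R_a\|_{L^2}\le C\ell+3\|R_{a-1}\|_{L^2}$. Hence $\mathbb ER_a^2\le C\ell^2$ for all $a$, which proves the second claim.

The joint density of $(\chi,z)$ is
$$\psi(\chi\mid y)\prod_a\frac{\xi_a^{\alpha_a}e^{-\xi_a}}{\Gamma(\alpha_a)},\qquad \xi_a=b_a(y^{(a)})e^{z_a}.$$
Its logarithmic derivative in $y_e$ is
$$\alpha_e-\mu_e(y)+\sum_{a<e}\omega_a(\alpha_a-\xi_a),\qquad \omega_a=\partial_e\log b_a(y^{(a)})\in[0,1].$$
The weight $\omega_a$ is determined before $\xi_a$ is drawn. Thus
$$\mathbb E\,\omega_a^2(\alpha_a-\xi_a)^2=\mathbb E\,\omega_a^2\alpha_a\le\mathbb E\,\omega_a\xi_a=\mathbb E\,\partial_es_a(y^{(a)})\le\mathbb E\,s_e(y^{(a)}).$$
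By (4), the right side is at most $\mathbb E(h_e(y)+R_a/2)^2\le C\ell^2h_e(y)^2$. The variance of $\alpha_e$ satisfies the same bound. So the logarithmic derivative has mean absolute value at most $C\ell h_e(y)$, which proves the third claim. ∎

### Proof of Lemma 3.4

We use the standard link between entropy and transport [20]. Fix $y\in\Theta_L$ and put $f=\rho(y,\cdot)$. Follow the joint law of the hidden counts and the parameter, starting just after $\chi$ is drawn in the second sweep. At that moment its divergence from (1) is $K_1(y)\le\kappa\ell$.

A redraw of $\chi$ does not increase this divergence and does not change $f$. Consider a redraw of coordinate $a$. Given all other variables, let $\pi$ be the current conditional law of that coordinate, and let $\gamma$ be its posterior conditional law. By the chain rule, the joint divergence decreases by the expectation of $\mathrm{KL}(\pi\|\gamma)$.

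By (5) and (6), there is a constant $\eta_0>0$ such that
$$\log\mathbb E_\gamma e^{-\eta(f-\mathbb E_\gamma f)}\le C\eta^2\qquad(0<\eta\le\eta_0).$$
The variational inequality for entropy then gives
$$\mathbb E_\gamma f\le\mathbb E_\pi f+\eta^{-1}\mathrm{KL}(\pi\|\gamma)+C\eta .$$
Take $\eta=\eta_0/\sqrt t$ and sum over at most $dt$ updates. The decreases of the divergence add up to at most $\kappa\ell$. With Lemma 3.3 for the first sweep, we obtain
$$\int f(z)\,P^{t'}(y,dz)\le C\ell\sqrt t\qquad(t'\le t).$$
Moreover, $P^{t'}(y,\Theta_{L'}^c)\le\nu^{\kappa-L'/2}=\nu^{-2}$. Markov's inequality completes the proof. ∎

### Proof of Lemma 3.5

Call a family of sets *definable* if it is definable in the real field with exponentiation. This structure is o-minimal [21]. We use the following part of the L-regular decomposition theorem with parameters of Kurdyka and Parusiński [22, Proposition 1.4].

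> Let $(E_p)$ be a definable family of bounded subsets of $\mathbb R^d$. There are finitely many definable families $(E_p^j)$ and orthogonal maps $O_j$ such that, up to a null set, $E_p$ is the disjoint union of its subsets $E_p^j$. Each non-empty $O_jE_p^j$ is a band
> $$\{(x',x_d):x'\in E',\ f(x')<x_d<g(x')\},$$
> where $E'$ is open and $f<g$ are $C^1$ functions whose gradients are bounded by a constant depending only on $d$.

**Claim.** Let $(E_p)$ be a definable family of subsets of a fixed ball in $\mathbb R^d$. For all $p$ and $0<\epsilon<1/2$, the set $E_p$ contains at most $C\log^{d-1}(1/\epsilon)$ disjoint open sets that cover all but measure $C\epsilon$ of it. Each is the image of $(0,1)^d$ under a $C^1$ diffeomorphism $\Phi$ with
$$\|D\Phi\|\le C,\qquad \sup|\det D\Phi|\le2^d\inf|\det D\Phi| .$$
Here $C$ depends only on the family.

We prove the claim by induction on $d$. For $d=1$, the set $E_p$ is a union of boundedly many intervals and points.

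For $d>1$, it suffices to treat one band. Its base $E'$ and the functions $f,g$ are definable in $p$. The part of the band where $g-f\le\epsilon$ has measure at most $C\epsilon$. The sets
$$\{x'\in E':\ \beta<g(x')-f(x')\le2\beta\}$$
form a definable family in $(p,\beta)$. Apply the induction hypothesis to them for $\beta=\epsilon,2\epsilon,4\epsilon,\dots$. Only $O(\log(1/\epsilon))$ values of $\beta$ occur. The omitted part of the band has measure at most $\sum_\beta C\beta\epsilon\le C\epsilon$.

If $\Phi'$ parametrizes one of the resulting subsets of $E'$, put
$$\Phi(x',x_d)=O_j^{-1}\Big(\Phi'(x'),\ \big(f+x_d(g-f)\big)(\Phi'(x'))\Big).$$
This map has bounded derivative. Its Jacobian is $g-f$ times that of $\Phi'$, and $g-f$ varies by a factor of at most 2. The claim follows.

Now divide each rectangle of $\mathcal G_t$ that meets $\Theta_{L'}$ into $\lceil\ell^3\rceil^d$ congruent subrectangles. Map each subrectangle affinely onto the unit cube. The images of the level sets $\{\beta\le\psi<2\beta\}$ form a single definable family. Its parameters are $\beta$, $n$, the $x_i$, the normalizing constant of $\psi$, and the position and sides of the subrectangle. This is why the constants do not depend on the data.

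Apply the claim with $\epsilon=\nu^{-L'-d}$ and $\beta=2^k\nu^{-L'}$, $k\ge0$. By (7), only $O(\ell)$ levels occur. A rectangle therefore contains at most $C\ell^{3d}\cdot\ell\cdot\ell^{d-1}$ cells, which is (1).

The rectangles involved have total volume at most $C\ell^d$. So the omitted part of $\Theta_{L'}$ has posterior mass at most $C\ell^{d+1}\nu^{d/2}\epsilon$. With Lemma 3.1, this gives (2).

On a cell, both $\psi$ and the Jacobian vary by bounded factors. Also, $h_a$ times side $a$ of a subrectangle is at most $\sqrt t/\ell^3$. This gives (3). ∎

### Proof of Lemma 3.6

Apply the last inequality of Lemma 3.3 with $L'$ in place of $L$. If $x$ and $x'$ are joined inside a cell by a path of $\rho$-length $r$, then
$$\int|P(x,z)-P(x',z)|\,dz\le C\ell r.\tag{8}$$

**Case $t<\ell^2$.** Take $\bar P=P^0$. If $y\in\mathcal R$, then $K_t(y)\le\kappa\ell=J(y)$.

Suppose that $y$ lies in a cell $\Omega$. Let $f$ and $f'$ be the densities of $P(y,\cdot)$ and $\psi_\Omega P$ with respect to $\psi$. Then $f\le\nu^\kappa$ and $f'\le1/\psi(\Omega)$. By (8) and Lemma 3.5(3), $\int|f-f'|\,d\psi\le C/\ell$.

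Where $f\le2f'$, we have $\log f\le J(y)+\log2$. Elsewhere, $f\le2|f-f'|$ and $\log f\le\kappa\ell$. Hence $K_t(y)\le K_1(y)\le J(y)+C$.

**Case $t\ge\ell^2$.** We combine the overlap of nearby transitions, as in [23], with the entropy dissipation argument of [17, 18].

For $1\le t'<t$, let $f$ and $f^+$ be the densities of $P^{t'}(y,\cdot)$ and $P^{t'+1}(y,\cdot)$ with respect to $\psi$. Put
$$\mathcal E(x)=\int\Big(\sqrt{f(x)}-\sqrt{f^+(z)}\Big)^2P(x,z)\,dz .$$
Both $f(x)$ and $f^+(z)$ are probability densities with respect to $\psi(x)P(x,z)\,dx\,dz$. Divergence dominates squared Hellinger distance, so
$$K_{t'}(y)-K_{t'+1}(y)=\iint f(x)\log\frac{f(x)}{f^+(z)}\,\psi(x)P(x,z)\,dx\,dz\ge\int\mathcal E\,d\psi.\tag{9}$$

Suppose that $x$ and $x'$ are joined in a cell by a path of length at most $c/\ell$. By (8), $\min\{P(x,\cdot),P(x',\cdot)\}$ has mass at least $1/2$. Integrating the triangle inequality against this minimum gives
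$$\Big(\sqrt{f(x)}-\sqrt{f(x')}\Big)^2\le4\big(\mathcal E(x)+\mathcal E(x')\big).\tag{10}$$

Let $\Omega=\Phi((0,1)^d)$ be a cell, and put $k=\lceil C\sqrt t/\ell^2\rceil$. For independent uniform points $p,p'$ of the cube, set $p_j=(1-j/k)p+(j/k)p'$. By Lemma 3.5(3), inequality (10) applies to $\Phi(p_j)$ and $\Phi(p_{j+1})$. Each $p_j$ has density at most $2^d$. By the Cauchy–Schwarz inequality and the density bounds in Lemma 3.5(3),
$$\mathrm{Var}_{\psi_\Omega}\big(\sqrt f\big)\le Ck^2\int\mathcal E\,d\psi_\Omega.\tag{11}$$

On each cell, put $f'=(\int\sqrt f\,d\psi_\Omega)^2\le1/\psi(\Omega)$. On $\mathcal R$, and wherever $f\le4f'$, we have $\log f\le J+\log4$. Elsewhere, $f\le4(\sqrt f-\sqrt{f'})^2$ and $\log f\le\kappa\ell$. Summing (11) over the cells and using (9), we get
$$K_{t'}(y)\le\log4+\int Jf\,d\psi+C\ell k^2\big(K_{t'}(y)-K_{t'+1}(y)\big).$$

Average over $t'=1,\dots,t-1$, and let $\bar P$ be the corresponding average of the $P^{t'}$. The left side is at least $K_t(y)$. The last term telescopes to at most $C\ell k^2\cdot\kappa\ell/t$. This is bounded, because $k^2\le Ct/\ell^2$. ∎

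## Appendix B. Proof of Theorem 3.1

By Lemma 3.2(1),
$$\max_{Q\in\mathcal G_t}\psi(Q)\le\mathcal M_t\le C\max_{Q\in\mathcal G_t}\psi(Q),\qquad \mathcal M_t\le Ct^{d/2}\mathcal M_1.\tag{12}$$
By Lemmas 3.1 and 3.2(2),
$$\mathcal M_t\ge c\,\ell^{-d}(1+\nu/t)^{-d/2}.\tag{13}$$
The constants here can be chosen to depend only on the model. After enlarging $L_0$, we may therefore assume that $\max_Q\psi(Q)\ge2\nu^{-L/2}$.

**Lower bound in (2).** Let $y\in\Theta_L$ and $E=E_t(y)$. Lemma 3.4 and the data processing inequality give
$$K_t(y)\ge(1-1/\ell)\log\frac1{\psi(E)}-\log2 .$$
By Lemma 3.3, $\psi(E)\ge\nu^{-\kappa}/2$. Hence
$$K_t(y)\ge-\log\psi(E_t(y))-C.\tag{14}$$
By Lemma 3.2(3),
$$\psi(E_t(y))\le C\ell^{3d}\mathcal M_t.\tag{15}$$
These two inequalities prove the lower bound.

**Upper bound in (2).** Choose $Q\in\mathcal G_t$ of largest mass, and put $B=Q\cap\Theta_L$. Then $\psi(B)\ge\psi(Q)/2\ge\nu^{-L/2}$. Let $\pi=\psi_B\bar P$. By stationarity, $\pi\le\psi/\psi(B)$. By Lemma 3.6,
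$$\inf_{y\in\Theta_L}K_t(y)\le C+\int J\,d\pi .$$

The sets $E_t(y)$, $y\in B$, together meet at most $C\ell^{3d}$ rectangles. Let $\mathcal C$ be the family of cells in these rectangles, so that $|\mathcal C|\le C\ell^{7d}$. By Lemmas 3.4 and 3.5(2), the $\pi$-mass outside these cells is at most $C/\ell$. Since $J\le\kappa\ell$ and $\psi(\Omega)\ge\pi(\Omega)\psi(B)$,
$$\int J\,d\pi\le C+\sum_{\Omega\in\mathcal C}\pi(\Omega)\log\frac{1}{\pi(\Omega)\psi(B)}\le C+7d\log\ell-\log\psi(B).$$
By (12), $\psi(B)\ge c\mathcal M_t$. This proves (2).

**Proof of (3).** Let $Q(y)$ be the rectangle containing $y$, and put $j(y)=-\log\psi(Q(y))$. Let $\mathcal N(Q)$ be the $\rho$-neighborhood of $Q$ of radius $C\ell^2\sqrt t$. We choose $C$ so that $\mathcal N(Q)$ contains $B_t(y)$ and $E_t(y)$ for all $y\in Q\cap\Theta_L$. Put
$$\delta(y)=\log\frac{\psi(\mathcal N(Q(y)))}{\psi(Q(y))}\ge0 .$$

By Lemma 3.2(3), any point belongs to $\mathcal N(Q)$ for at most $C\ell^{3d}$ rectangles $Q$ that meet $\Theta_L$. Hence $\int_{\Theta_L}e^\delta\,d\psi\le C\ell^{3d}$. Jensen's inequality gives $\int_{\Theta_L}\delta\,d\psi\le C\log\ell$.

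On $\Theta_L$, Lemma 3.2(1) and (14) give
$$j-\delta\le-\log\psi(B_t(y))\le j,\qquad K_t\ge j-\delta-C.\tag{16}$$

By Lemma 3.6 and stationarity, $\int_{\Theta_L}K_t\,d\psi\le C+\int J\,d\psi$. The set $\mathcal R\cup\Theta_L^c$ contributes at most $C$ to the last integral. Moreover,
$$\int_{\mathcal R^c}e^{J-j}\,d\psi\le\sum_Q\psi(Q)\,\#\{\text{cells in }Q\}\le C\ell^{4d}.$$
Another application of Jensen's inequality yields
$$\int_{\Theta_L}K_t\,d\psi\le\int_{\Theta_L}j\,d\psi+C\log\ell.\tag{17}$$
The second inequality in (16), together with (17), gives $\int_{\Theta_L}|K_t-j|\,d\psi\le C\log\ell$. The first inequality in (16) then gives (3). ∎

## Appendix C. Proofs of Theorems 3.2, 3.3 and 3.4

### Proof of Theorem 3.2

Let $q$ be a mean-field distribution, and put $\bar y=\mathbb E_qy$. The exponent in (1) is linear in $y$ apart from $\Lambda$. Therefore
$$\mathrm{KL}(q\|\psi)=\mathrm{KL}\big(q(\chi)\,\|\,\psi(\chi\mid\bar y)\big)-\log\psi(\bar y)-\sum_a\mathrm{Ent}(q_a)+\mathbb E_q\Lambda-\Lambda(\bar y),\tag{18}$$
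where $\mathrm{Ent}$ is differential entropy. Put $\beta_a=\mathbb E_qe^{y_a-\bar y_a}\ge1$. Each monomial of $\Lambda$ is multiplied in expectation by the product of its $\beta_a$. Hence
$$\mathbb E_q\Lambda-\Lambda(\bar y)\ge\sum_as_a(\bar y)(\beta_a-1).$$
If all $\beta_a\le2$, the reverse inequality holds with an extra factor $2^d$.

For a lower bound on (18), we may replace each $q_a$ in turn by its coordinate optimum. Then $w_a$ is gamma with some shape $\alpha\ge\phi_a$. The inequalities
$$(\log\Gamma)'(\alpha)\le\log\alpha-\frac1{2\alpha},\qquad (\log\Gamma)''(\alpha)\le\frac1\alpha+\frac1{\alpha^2}$$
give $\beta_a-1\ge1/(2\alpha)$ and $-\mathrm{Ent}(q_a)\ge\frac12\log\alpha-C$. Also,
$$\tfrac12\log\alpha+\frac{s_a}{2\alpha}\ge\log h_a-C .$$
Thus
$$\mathrm{KL}(q\|\psi)\ge-\log\psi(\bar y)+\sum_a\log h_a(\bar y)-C.\tag{19}$$

Conversely, fix $y$. Let $q(\chi)=\psi(\chi\mid y)$, and let $q_a$ be uniform on the interval with center $y_a$ and half-width $1/h_a(y)$. Then $\beta_a-1\le h_a(y)^{-2}$, and (18) gives
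$$\mathrm{KL}(q\|\psi)\le-\log\psi(y)+\sum_a\log h_a(y)+C.\tag{20}$$
With $m^*=\sup_y\psi(y)/\prod_ah_a(y)$, we conclude that $|\overline F_n-F_n+\log m^*|\le C$.

The distribution in (20) is supported on $B_1(y)$, so its divergence is at least $-\log\psi(B_1(y))$. Hence $\mathcal M_1\ge c\,m^*$. On the other hand, the $h_a$ vary by bounded factors on $B_1(y)$, which gives $\mathcal M_1\le Cm^*$. ∎

By (13) and Theorem 3.2, $\overline F_n-F_n\le C\ell$. So (19) also shows that the mean $\bar y$ of any VB optimum is admissible, after enlarging $L_0$.

### Proof of Theorem 3.3

Part (1) follows from (2) and Theorem 3.2. Part (2) follows from these and (12).

The first bound in part (3) follows from (2) and (13). The second follows from (17) and Lemma 3.2(2), since the entropy of a partition into $k$ sets is at most $\log k$.

For part (4), the mixture gives mass at least $1-1/\ell$ to $\bigcup_jE_t(y_j)$. This union therefore has posterior mass at least $1/2-1/e$. By (12) and (15), its posterior mass is at most $Ck\ell^{3d}t^{d/2}\mathcal M_1$. Now apply Theorem 3.2.

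For part (5), we use the usual soft covering argument [24]. Put $f(y,z)=P^t(y,z)/\psi(z)$, so that $\int f(y,z)\psi(y)\,dy=1$. Split $f$ at the level $e^\gamma$, and bound the lower part by its variance. This gives
$$\mathbb E\int\Big|\frac1k\sum_jf(y_j,z)-1\Big|\psi(z)\,dz\le\sqrt{e^\gamma/k}+2\Pr(\log f>\gamma),$$
where $\Pr$ refers to the density $\psi(y)P^t(y,z)$.

We have $\int f\log^+f\,d\psi\le K_t(y)+1$. By part (3), the last probability is therefore at most $\nu^{-L/2}+C\log\ell/\gamma$. Choose $L$ large, then $\gamma$ as a large multiple of $\log\ell$, and finally $C_\varepsilon$. ∎

### Proof of Theorem 3.4

We work on the event $\|x-nW_0\|^2\le C'n$, whose probability is arbitrarily close to 1 for large $C'$. Constants may now depend on $C'$, $U_0$ and $V_0$. On this event, $\nu$ is comparable to $n$.

Let $\mathcal L(W)$ be the likelihood ratio of $W=UV$ against $W_0$. Let $Z(B)$ be its integral over $B$ under the prior. Then $F_n=nS_n-\log Z(\mathbb R^d)$, and (2) becomes
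$$\overline F_n^{(t)}=nS_n-\log\sup_yZ(B_t(y))+O(\log\ell).$$
Put $r=\sqrt{t/n}$. It suffices to prove
$$\sup_yZ(B_t(y))=n^{-d_0/2}\,r^{d-d_0}\,(1+nr^4)^{-\lambda_0}\,\ell^{O(1)}.\tag{21}$$
The formula for $F_n$ then follows by taking $t=n$ and using Theorem 3.3(3).

**The likelihood.** For $x\ge0$ and $\mu>0$,
$$(\sqrt x-\sqrt\mu)^2\le x\log(x/\mu)-x+\mu\le(x-\mu)^2/\mu .$$
Hence $\mathcal L\le C$ everywhere, and $\mathcal L\le Ce^{-cn}$ outside a small fixed neighborhood of $W_0$. Inside this neighborhood,
$$c\,e^{-Cn\|W-W_0\|^2}\le\mathcal L(W)\le C\,e^{-cn\|W-W_0\|^2}.\tag{22}$$
By the gamma tails, we may discard the parameters with an entry larger than $C\ell$. We may also discard those with $W$ outside the neighborhood. The total error is smaller than any prescribed power of $1/n$.

**Block coordinates.** Following [4], split $U$, $V$ and $W$ into blocks numbered $\left(\begin{smallmatrix}1&2\\3&4\end{smallmatrix}\right)$, with block 1 of size $H_0\times H_0$. Permute rows and columns so that block 1 of $W_0$ is invertible. Where $U_1$ and $W_1$ are invertible, put
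$$U_\circ=U_4-U_3U_1^{-1}U_2,\qquad V_\circ=V_4-V_3W_1^{-1}W_2 .$$
Then $W_4-W_3W_1^{-1}W_2=U_\circ V_\circ$. The variables
$$(U_1,U_2,V_3;\ W_1,W_2,W_3;\ U_\circ,V_\circ)$$
are coordinates. The inverse map is
$$V_4=V_\circ+V_3W_1^{-1}W_2,\qquad V_1=U_1^{-1}(W_1-U_2V_3),\qquad V_2=U_1^{-1}(W_2-U_2V_4),$$
$$U_3=(W_3-U_\circ V_3)W_1^{-1}U_1,\qquad U_4=U_\circ+U_3U_1^{-1}U_2 .$$
The middle group contains $d_0$ variables. For $W$ near $W_0$, the quantity $\|W-W_0\|^2$ is comparable to
$$\sum_{j=1}^3\|W_j-(W_0)_j\|^2+\|U_\circ V_\circ\|^2.\tag{23}$$

By [4], the RLCT of $\|U_\circ V_\circ\|^2$ at the origin is $\lambda_0$. Thus, by [3], the integral of $e^{-\beta\|U_\circ V_\circ\|^2}$ over a fixed centered cube is $(1+\beta)^{-\lambda_0}(\log(16+\beta))^{O(1)}$. If one of the two matrices is empty, this holds with $\lambda_0=0$.

Now integrate the exponential of $-cn$ times (23) over a cube of side $r\ell^{O(1)}$, centered at a point where $W=W_0$ and $U_\circ=V_\circ=0$. By homogeneity, and since $r\ge n^{-1/2}$, the result is the right side of (21).

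**Lower bound in (21).** Repeat the first column of $U_0$ until there are $H$ columns, and share the first row of $V_0$ equally among the copies. This gives a strictly positive factorization of $W_0$ with $U_\circ=V_\circ=0$. At this point, each $h_a$ is comparable to $\sqrt n$, and the prior density is positive. The box centered there contains a cube of side $cr$ in block coordinates. The lower bound follows from (22) and (23).

**Upper bound in (21).** Consider a box with center $(U^*,V^*)$ that meets the region we have kept. Put
$$\sigma_k=\sum_iu^*_{ik},\qquad \tau_k=\sum_jv^*_{kj},\qquad p_k=\sqrt{\sigma_k\tau_k}.$$
All these numbers are at most $C\ell$. Rescale by
$$u'_{ik}=u_{ik}\,p_k/\sigma_k,\qquad v'_{kj}=v_{kj}\,p_k/\tau_k .$$
Then $U'V'=UV$. For the coordinate $u_{ik}$, we have $h_a^2\ge nu^*_{ik}\tau_k$ at the center, and similarly for $v_{kj}$. So the rescaled box lies in a Euclidean cube of side $Cr$, and its entries are at most $C\ell$.

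Because $\phi_U,\phi_V\ge1$, the prior density in the new variables is at most
$$C\prod_k\sigma_k^{M\phi_U}\tau_k^{N\phi_V}p_k^{-(M+N)}$$
on the box. By the assumption $\min\{M\phi_U,N\phi_V\}\ge(M+N)/2$, this is at most $\ell^C$.

Divide the cube into $\ell^C$ sufficiently small subcubes, and keep those on which $W$ enters the neighborhood of $W_0$. On each of them, $|\det W_1|\ge c$. By the Cauchy–Binet formula, we can order the components so that also $|\det U_1'|\ge\ell^{-C}$ on that subcube. The block coordinates and their inverse then have derivatives bounded by $\ell^C$. So the subcube is mapped into a cube of side $\ell^Cr$.

It remains to integrate the exponential of $-cn$ times (23) over this cube. We use Anderson's inequality [25]: the integral of an even log-concave function over a translate of a symmetric convex set is largest for the untranslated set. Apply it first to $W_j-(W_0)_j$, then to $U_\circ$ with $V_\circ$ fixed, and then to $V_\circ$ with $U_\circ$ fixed. The integral is at most the one over the centered cube, which was computed above. This proves (21). ∎
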